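\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,microtype}
\usepackage[hmargin=27mm,vmargin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cor}{\mathcal C}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Nor}{\operatorname{Nor}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
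\newcommand{\rank}{\operatorname{rank}}
\title[Inverting the correlation map]{Inverting the correlation map on dissimilarities of negative type: uniqueness, stability, and dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
CONCOR repeatedly replaces a matrix by the Pearson correlations between its rows. Each step discards the row means, the row lengths, and a rotation. We prove that, in every dimension, a dissimilarity matrix of negative type is nevertheless determined up to scale by its row correlations. Consequently two correlation matrices have the same image exactly when they lie on one ray from the all-ones matrix, and almost every trajectory can be recovered from any one of its iterates, apart from one initial scale factor. These facts follow from a parametrization of all correlation matrices by such dissimilarities and one further parameter. On normalized dissimilarities of negative type, the inverse is H\"older continuous with exponent $1/4$, and this exponent is optimal for every $n\geq4$. In exact real arithmetic, the inverse can be computed to accuracy $\varepsilon$ with $O(n^2\log(n/\varepsilon))$ singular value decompositions. Finally, for $n\geq3$, consider the open set of positive-definite correlation matrices whose inverse has positive row sums. After one step, the iteration on this set is analytically conjugate to a linear expansion, and the basin of every two-class sign pattern meets the set in a topological open ball.
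\end{abstract}
\maketitle

\section{Introduction and main results}
The row-correlation map sends a matrix to the matrix of Pearson correlations between its rows. Its iteration was proposed by McQuitty~\cite{McQuitty} and became the CONCOR procedure of Breiger, Boorman, and Arabie~\cite{BBA}. In practice the iterates approach a sign pattern
\[
\sigma\sigma\T,\qquad \sigma\in\{-1,1\}^n,
\]
which splits the objects into two classes. Chen~\cite{Chen} starts from a proximity matrix and uses the intermediate iterates themselves for seriation and visualization. Both uses raise the question of how much of the data an iterate retains.

Earlier analyses follow the iteration forward. Chen~\cite[Lemma~3.1]{Chen} showed that the rank cannot increase. Kruskal~\cite{Kruskal} studied convergence near a sign pattern, and Alhajj Hassan~\cite{AHlocal} corrected his one-step estimate, proved local quadratic convergence in all dimensions, and found explicitly solvable trajectories. Convergence of every trajectory was proved for $n=3$ in~\cite{AH3} and for $n=4$ by Cheng et al.~\cite{Cheng}.

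Here we follow the iteration backward. The quadratic estimate in~\cite{AHlocal} shows that one step can bring distinct matrices much closer together. We ask when it makes them equal, how close it can bring them otherwise, and whether the step can be undone. We are not aware of earlier answers in general dimension.

The difficulty is to recover the $n$ discarded row lengths. Uniqueness of an unknown diagonal is a familiar theme in matrix scaling~\cite{MO}, in Tyler's estimator of scatter~\cite{Tyler}, and in the logarithmic parametrization of correlation matrices by Archakov and Hansen~\cite{ArH}. In our problem the rows are centered as well as normalized, and these two operations do not commute. We treat this by an inequality which turns any incorrect guess for the row lengths into a hyperplane separating the guess from the truth.

There are three main results. The first determines the fibres of the map on dissimilarities of negative type, and with them its fibres on correlation matrices. The second gives the optimal H\"older exponent of the inverse and an algorithm for computing it. The third applies the inverse to the iteration on an explicit open set of initial matrices, where it yields a global linearization and the topology of the basins.

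\subsection*{Notation}
Let $n\geq2$, let $e_1,\ldots,e_n$ be the standard basis of $\R^n$, and put $\one=\sum_ie_i$, $J=\one\one\T$, and $H=I-J/n$. We write $\Diag(s)$ for the diagonal matrix with diagonal $s$, and $\diag(M)$ for the vector of diagonal entries of $M$. Vector norms are Euclidean. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{op}}$ are the Frobenius and operator norms, and $\|\cdot\|_{\max}$ is the largest absolute entry. Quotients, logarithms, and inequalities of vectors are taken entrywise.

The set of $n\times n$ correlation matrices is denoted by $\E_n$. For a positive semidefinite $M$ with positive diagonal, set $\Nor(M)_{ij}=M_{ij}/\sqrt{M_{ii}M_{jj}}$. For a matrix $A$ without constant rows, the row-correlation map is
\[
\Cor(A)=\Nor(AHA\T)\in\E_n .
\]
A symmetric matrix $D$ with zero diagonal is of \emph{negative type} if
\[
W(D)=-HDH
\]
is positive semidefinite. These matrices form a convex cone $\D_n$, on which we measure size by
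\[
\tau(D)=\tr W(D)=\frac1n\sum_{i,j}D_{ij}.
\]
By Schoenberg's theorem, $\D_n$ consists of the matrices of squared Euclidean distances. It also contains all Euclidean, $\ell_1$, Hamming, and tree metrics; see~\cite{DL}. A nonzero $D\in\D_n$ has no constant row, by Lemma~\ref{lem:negative} below. If $P\in\E_n\setminus\{J\}$, then
\[
J-P\in\D_n\setminus\{0\},\qquad \Cor(P)=\Cor(J-P).
\]
Thus $\D_n$ covers both the usual distance inputs and all later steps of the iteration.

\begin{theorem}[Inversion]\label{thm:inverse}
Let $n\geq2$. Every $R\in\E_n$ has a representation
\begin{equation}\label{eq:F}
R=\F(D,\kappa):=\Nor(DHD+n\kappa^2J),\qquad D\in\D_n,\quad\kappa\geq0,\quad(D,\kappa)\ne(0,0).
\end{equation}
The pair $(D,\kappa)$ is unique up to a common positive factor, and $\F$ is a homeomorphism from the set of pairs with $\tau(D)+\kappa=1$ onto $\E_n$. In particular, for nonzero $D,E\in\D_n$,
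\[
\Cor(D)=\Cor(E)\quad\Longleftrightarrow\quad E=cD\ \text{ for some }c>0,
\]
and, for $P,Q\in\E_n\setminus\{J\}$,
\begin{equation}\label{eq:fibres}
\Cor(P)=\Cor(Q)\quad\Longleftrightarrow\quad J-Q=c(J-P)\ \text{ for some }c>0 .
\end{equation}
\end{theorem}

The image of $\D_n\setminus\{0\}$ under $\Cor$ is the set where $\kappa=0$. It omits $J=\F(0,1)$, so the trajectory $P_{t+1}=\Cor(P_t)$ of any $P_0\in\E_n\setminus\{J\}$ is defined for all $t$, as already shown in~\cite{AH3}.

\begin{corollary}[Recovery of a trajectory]\label{cor:trajectory}
Let $(P_k)$ and $(Q_k)$ be trajectories in $\E_n\setminus\{J\}$. Suppose that $P_t=Q_t$ for some $t\geq1$ and that this matrix has rank $n-1$. Then $P_k=Q_k$ for all $k\geq1$, and $J-Q_0$ is a positive multiple of $J-P_0$. For Lebesgue-almost every $P_0\in\E_n$, the rank condition holds at every time $t\geq1$.
\end{corollary}

\begin{theorem}[Stability and reconstruction]\label{thm:stability}
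Let $n\geq2$, and let $D,E\in\D_n$ satisfy $\tau(D)=\tau(E)=1$.
\begin{enumerate}
\item One has
\begin{equation}\label{eq:holder}
\|D-E\|_{\max}\leq81\,n^{9/4}\,\|\Cor(D)-\Cor(E)\|_{\max}^{1/4}.
\end{equation}
\item For each $n\geq4$, no estimate of this form holds with an exponent larger than $1/4$, whatever the constant.
\item Given $\Cor(D)$ and $0<\varepsilon<1/2$, one can compute $D$ to entrywise accuracy $\varepsilon$ in $O(n^2\log(n/\varepsilon))$ steps. Each step consists of one $n\times n$ singular value decomposition and $O(n^3)$ further operations, in exact real arithmetic.
\end{enumerate}
\end{theorem}

For the dynamical results, define
\begin{align*}
\cN&=\{P\in\E_n: Pw=0\text{ for some }w\geq0,\ w\ne0\},\\
\cS&=\{P\in\E_n:\ker P\text{ is spanned by a vector }w>0\},\\
\cO&=\{P\in\E_n:P\text{ is positive definite and }P^{-1}\one>0\}.
\end{align*}
The set $\cO$ is an open neighbourhood of $I$ in $\E_n$. The \emph{basin} of a sign pattern is the set of initial matrices whose trajectories converge to it.

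\begin{theorem}[Linearization and basins]\label{thm:dynamics}
Let $n\geq3$.
\begin{enumerate}
\item The map $\Cor$ is a rank-preserving homeomorphism of $\cN$ and a real-analytic diffeomorphism of $\cS$. Moreover, $\Cor(\cO)=\cS$.
\item There is a real-analytic diffeomorphism $\Theta:\R^{n-1}\times\R^{n(n-3)/2}\to\cS$ such that
\begin{equation}\label{eq:linear}
\Cor\bigl(\Theta(x,y)\bigr)=\Theta\Bigl(\frac n{n-1}\,x,\ 2y\Bigr).
\end{equation}
\item For each $\sigma\in\{-1,1\}^n$ containing both signs, the intersection of $\cO$ with the basin of $\sigma\sigma\T$ is homeomorphic to $\R^{n(n-1)/2}$ and has $I$ in its closure.
\end{enumerate}
\end{theorem}

The solvable family in~\cite[\S5]{AHlocal} obeys $a\mapsto2a/(1+a^2)$, the doubling formula for the hyperbolic tangent. Equation~\eqref{eq:linear} is an analogue in many variables: one analytic map describes all trajectories starting in $\cO$, whichever pattern they select.

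Section~\ref{sec:comparison} contains the basic inequality. Theorem~\ref{thm:inverse} and Corollary~\ref{cor:trajectory} are proved in Section~\ref{sec:inverse}, Theorem~\ref{thm:stability} in Section~\ref{sec:stability}, and Theorem~\ref{thm:dynamics} in Section~\ref{sec:dynamics}.

\section{A comparison inequality for row lengths}\label{sec:comparison}
The map $D\mapsto W=W(D)$ is a linear bijection from $\D_n$ onto the cone of positive semidefinite matrices annihilating $\one$. Its inverse is
\begin{equation}\label{eq:DW}
D_{ij}=\tfrac12(e_i-e_j)\T W(e_i-e_j).
\end{equation}
In particular, $0\leq D_{ij}\leq\tau(D)$. We need three elementary consequences of negative type.

\begin{lemma}[Negative type]\label{lem:negative}
Let $D\in\D_n$, $\tau=\tau(D)$, and $f\in\R^n$. Then
\begin{gather}
(D\one)_i\geq\tau/2\quad\text{for all }i,\label{eq:rowsum}\\
\sum_{i,j}D_{ij}(f_i-f_j)^2\geq\tau\|Hf\|^2,\label{eq:gap}\\
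(f\T Df)(\one\T D\one)\leq(f\T D\one)^2.\label{eq:reverse}
\end{gather}
\end{lemma}
\begin{proof}
Summing~\eqref{eq:DW} over $j$ gives $(D\one)_i=(nW_{ii}+\tau)/2$, hence~\eqref{eq:rowsum}. In~\eqref{eq:gap} we may assume $f=Hf$. The left side then equals $2\sum_if_i^2(D\one)_i+2f\T Wf$, and~\eqref{eq:rowsum} applies. Finally, if $D\ne0$, the quadratic polynomial $c\mapsto(f-c\one)\T D(f-c\one)$ has positive leading coefficient and is nonpositive when $c$ is the mean of $f$. Its discriminant is therefore nonnegative, which is~\eqref{eq:reverse}.
\end{proof}

Put
\[
Z=Z(D,\kappa)=\kappa J-DH .
\]
Direct multiplication gives
\begin{equation}\label{eq:Z}
ZZ\T=DHD+n\kappa^2J,\qquad HZ=W(D),\qquad Z\one=n\kappa\one,\qquad Z_{ii}-Z_{ij}=D_{ij}.
\end{equation}
Row $i$ of $-DH$ is the transpose of $We_i-\frac12H\diag(W)$, and its $i$th entry is $(D\one)_i/n$. Hence
\begin{equation}\label{eq:lengths}
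\frac{\tau(D)}{2n}\leq\|e_i\T DH\|\leq\frac{3\tau(D)}2 .
\end{equation}
Since each row of $Z$ has mean $\kappa$, no row vanishes unless $(D,\kappa)=(0,0)$. Thus $\F(D,\kappa)=\Nor(ZZ\T)$ is well defined and continuous.

Call an $n\times n$ matrix $T$ \emph{aligned} if $V=HT$ is symmetric and positive semidefinite. Then $V\one=0$, so $V=W(E)$ for a unique $E\in\D_n$. Write $T=V+\one b\T$, where $b=T\T\one/n$, and set
\begin{equation}\label{eq:defect}
a=H\bigl(b+\tfrac12\diag(V)\bigr).
\end{equation}
By~\eqref{eq:DW},
\begin{equation}\label{eq:Tdiff}
T_{ii}-T_{ij}=E_{ij}+a_i-a_j,\qquad\sum_ia_i=0 .
\end{equation}
We call $E$ the \emph{dissimilarity} and $a$ the \emph{defect} of $T$. The matrix $Z(D,\kappa)$ is aligned, with dissimilarity $D$ and defect zero. Conversely, all rows of an aligned matrix have the same mean $\bar b$, so $a=0$ implies $T=\bar bJ-EH$.

\begin{proposition}[Comparison inequality]\label{prop:comparison}
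Let $D\in\D_n$ and $\kappa\geq0$. Let $T$ be aligned with defect $a$, and suppose that
\[
Z(D,\kappa)=\Diag(s)\,TU+X,
\]
where $s>0$ and $U$ is orthogonal. Let $x_i$ be the length of row $i$ of $X$, and put $\omega=\max_{i,j}s_i/s_j$. Then
\begin{equation}\label{eq:comparison}
\sum_is_ia_i+\frac{\tau(D)}{8n}\,\|H\log s\|^2\leq\bigl(1+\sqrt{2\omega}\bigr)\sum_ix_i .
\end{equation}
\end{proposition}
\begin{proof}
Write $Z=Z(D,\kappa)$, $W=W(D)$, $\tau=\tau(D)$, and $V=HT=W(E)$. We estimate $s\T E\one$ from both sides.

By~\eqref{eq:Tdiff},
\[
s\T E\one+n\sum_is_ia_i=\sum_{i,j}s_i(T_{ii}-T_{ij})
=n\tr\bigl(H\Diag(s)T\bigr)
=n\tr(WU\T)-n\tr(HXU\T).
\]
As $W$ is positive semidefinite, $\tr(WU\T)\leq\tau$. The columns of $U\T H$ have length at most one, so $|\tr(XU\T H)|\leq\sum_ix_i$. Therefore
\begin{equation}\label{eq:upper}
s\T E\one+n\sum_is_ia_i\leq n\tau+n\sum_ix_i .
\end{equation}

For the other direction, fix $i,j$, and put
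\[
\delta=e_i-e_j,\qquad \widehat E_{ij}=\tfrac12\delta\T U\T VU\delta .
\]
By~\eqref{eq:Z} and the symmetry of $D$, we have $D_{ij}=e_i\T Z\delta=-e_j\T Z\delta$. Also $\delta\T T=\delta\T V$. The Cauchy--Schwarz inequality for $V$ now gives
\[
D_{ij}\Bigl(\frac1{s_i}+\frac1{s_j}\Bigr)
=\delta\T VU\delta+\delta\T\Diag(s)^{-1}X\delta
\leq2\sqrt{E_{ij}\widehat E_{ij}}+\sqrt2\Bigl(\frac{x_i}{s_i}+\frac{x_j}{s_j}\Bigr).
\]
Multiply by $\sqrt{s_is_j}/2$ and write $\ell=\log s$. This yields
\begin{equation}\label{eq:pair}
D_{ij}\cosh\frac{\ell_i-\ell_j}2
\leq\sqrt{s_is_jE_{ij}}\,\sqrt{\widehat E_{ij}}+\sqrt{\omega/2}\,(x_i+x_j).
\end{equation}
Since $\sum_{i,j}(e_i-e_j)(e_i-e_j)\T=2nH$,
\[
\sum_{i,j}\widehat E_{ij}=n\tr(HU\T VU)\leq n\tr V=\one\T E\one .
\]
By Cauchy--Schwarz and~\eqref{eq:reverse}, the first terms on the right of~\eqref{eq:pair} therefore sum to at most
\[
\sqrt{(s\T Es)(\one\T E\one)}\leq s\T E\one .
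\]
On the left, use $\cosh y\geq1+y^2/2$ and~\eqref{eq:gap}. Summation of~\eqref{eq:pair} gives
\begin{equation}\label{eq:lower}
n\tau+\frac\tau8\|H\ell\|^2\leq s\T E\one+n\sqrt{2\omega}\sum_ix_i .
\end{equation}
Adding~\eqref{eq:upper} and~\eqref{eq:lower} and dividing by $n$ proves~\eqref{eq:comparison}.
\end{proof}

\section{Uniqueness and existence of the inverse}\label{sec:inverse}
We use repeatedly the following consequence of the polar decomposition: square matrices $A$ and $B$ with $AA\T=BB\T$ satisfy $A=BU$ for some orthogonal $U$.

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Suppose that $\F(D,\kappa)=\F(E,\kappa')$. If $D=E=0$, the pairs are proportional. Otherwise we may assume $D\ne0$. After their rows are normalized, $Z(D,\kappa)$ and $Z(E,\kappa')$ have the same Gram matrix. Hence
\[
Z(D,\kappa)=\Diag(s)\,Z(E,\kappa')\,U
\]
with $s>0$ and $U$ orthogonal. Proposition~\ref{prop:comparison} applies with $a=0$ and $X=0$, and shows that $s=c\one$ for some $c>0$. Multiplying by $H$ gives $W(D)=cW(E)U$, so $W(D)^2=c^2W(E)^2$. Positive semidefinite square roots are unique, and thus $D=cE$. The first identity in~\eqref{eq:Z} then gives $\kappa=c\kappa'$. This proves uniqueness.

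For existence, let
\[
K=\{(D,\kappa)\in\D_n\times[0,\infty):\tau(D)+\kappa=1\}.
\]
Both $K$ and $\E_n$ are compact convex sets of dimension $n(n-1)/2$. The relative interior $\E_n^\circ$ consists of the nonsingular correlation matrices. The relative interior $K^\circ$ consists of the pairs with $\kappa>0$ and $W(D)$ positive definite on $\one^\perp$. By~\eqref{eq:Z}, the matrix $Z$ is block triangular with respect to $\R\one\oplus\one^\perp$, and
\[
\det Z(D,\kappa)=n\kappa\,\det\bigl(W(D)|_{\one^\perp}\bigr).
\]
It follows that $\F(K^\circ)=\F(K)\cap\E_n^\circ$. This nonempty set is closed in $\E_n^\circ$ because $K$ is compact. It is open by invariance of domain, because $\F$ is continuous and injective on $K$. Hence it equals $\E_n^\circ$, and compactness gives $\F(K)=\E_n$. A continuous bijection between compact metric spaces is a homeomorphism.

The last two assertions follow from $\Cor(D)=\F(D,0)$ and $\Cor(P)=\Cor(J-P)$.
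\end{proof}

For correlation matrices, the remaining scale factor disappears when the step preserves rank.

\begin{lemma}[Rank-preserving steps]\label{lem:rank}
For $P\in\E_n\setminus\{J\}$, one has $\rank\Cor(P)=\rank P$ if and only if $\ker P$ contains a vector $w$ with $\one\T w\ne0$. The map $\Cor$ is injective on the set of such matrices.
\end{lemma}
\begin{proof}
The rank of $\Cor(P)$ is that of $HP$. It equals $\rank P$ exactly when $\one$ is not in the range of $P$, which is the stated condition; compare~\cite[Proposition~2]{AH3}. Suppose that $P$ and $Q$ satisfy the condition and have the same image. By~\eqref{eq:fibres}, $Q=(1-c)J+cP$ with $c>0$. Then $0\leq w\T Qw=(1-c)(\one\T w)^2$, so $c\leq1$. Exchanging $P$ and $Q$ gives $1/c\leq1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trajectory}]
Ranks do not increase along a trajectory and are at most $n-1$ from time one on. Hence $P_k$ and $Q_k$ have rank $n-1$ for $1\leq k\leq t$. Lemma~\ref{lem:rank} and downward induction give $P_1=Q_1$, and~\eqref{eq:fibres} treats the first step.

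For fixed $t\geq1$, the sum of the principal minors of order $n-1$ of $P_t$ is a real-analytic function of $P_0$ on the connected set $\E_n^\circ$. It is nonzero at $P_0=I$, since
\begin{equation}\label{eq:simplex}
\Cor(I)=P_\triangle:=\frac n{n-1}H
\end{equation}
is a fixed point of rank $n-1$. The zero set of this function therefore has measure zero. So do the union of these sets over $t$ and the boundary of $\E_n$.
\end{proof}

\begin{remark}[Negative type cannot be omitted]
Uniqueness fails for general metrics. Divide six objects into two classes of three, with sign vector $\sigma$. Let $D_\alpha$ assign distance $\alpha$ to distinct objects in one class and distance $1$ to objects in different classes. This is a metric for $1\leq\alpha\leq2$. With $\Pi=\sigma\sigma\T/6$,
\[
D_\alpha HD_\alpha=\alpha^2(H-\Pi)+(2\alpha-3)^2\Pi .
\]
Thus $\Cor(D_\alpha)$ depends only on $|2\alpha-3|/\alpha$, and $\Cor(D_{6/5})=\Cor(D_2)$. The first metric is of negative type and the second is not.
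\end{remark}

\section{The optimal H\"older exponent and reconstruction}\label{sec:stability}
We use two standard inequalities. If $A$ and $B$ are positive semidefinite and $U$ is orthogonal, then
\begin{equation}\label{eq:standard}
\|A^{1/2}-B^{1/2}\|_{\mathrm{op}}\leq\|A-B\|_{\mathrm{op}}^{1/2},
\qquad
\|A-B\|_F\leq\sqrt2\,\|AU-B\|_F .
\end{equation}
The first is in~\cite[\S X.1]{Bhatia}. The second is the inequality of Araki and Yamagami~\cite{AY} for matrix absolute values, applied to $U\T A$ and $B$.

\begin{lemma}[From row lengths to dissimilarities]\label{lem:convert}
In Proposition~\ref{prop:comparison}, suppose that $\kappa=0$, $\tau(D)=1$, and $\theta=\|H\log s\|\leq1$. If the dissimilarity $E$ of $T$ is nonzero, then
\[
\Bigl\|D-\frac E{\tau(E)}\Bigr\|_{\max}\leq9\sqrt n\,\bigl(\theta+\|X\|_F\bigr).
\]
\end{lemma}
\begin{proof}
Let $c$ be the geometric mean of the $s_i$. Then $|c/s_i-1|\leq2|(H\log s)_i|$ and $c/s_i\leq3$. We have $cTU=\Diag(c/s)(Z-X)$, and the rows of $Z$ have length at most $3/2$. Hence
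\[
\|cTU-Z\|_F\leq3(\theta+\|X\|_F).
\]
Multiplying by $H$ and using~\eqref{eq:standard}, we find $\|cV-W\|_F\leq3\sqrt2\,(\theta+\|X\|_F)$. Let $\|\cdot\|_1$ be the trace norm. As $\tr W=1$,
\[
\Bigl\|\frac V{\tr V}-W\Bigr\|_1\leq|1-c\tr V|+\|cV-W\|_1\leq2\|cV-W\|_1\leq2\sqrt n\,\|cV-W\|_F .
\]
The assertion follows from~\eqref{eq:DW} and $6\sqrt2<9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}(1)]
Put $R=\Cor(D)$, $R'=\Cor(E)$, and $\eta=\|R-R'\|_{\max}$. Write
\[
Z(D,0)=\Diag(d)Y,\qquad Z(E,0)=\Diag(d')Y',
\]
where $Y$ and $Y'$ have unit rows. Up to orthogonal factors on the right, $Y$ and $Y'$ are $R^{1/2}$ and $R'^{1/2}$. By~\eqref{eq:standard}, there is an orthogonal $U$ with $\|Y-Y'U\|_{\mathrm{op}}\leq\sqrt{n\eta}$.

Apply Proposition~\ref{prop:comparison} with
\[
T=Z(E,0),\qquad s=d/d',\qquad X=\Diag(d)(Y-Y'U).
\]
Here $a=0$. By~\eqref{eq:lengths}, we have $x_i\leq\frac32\sqrt{n\eta}$ and $\omega\leq9n^2$, so $1+\sqrt{2\omega}\leq5n$. Therefore
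\[
\|H\log s\|^2\leq60\,n^{7/2}\eta^{1/2}\leq64\lambda^2,\qquad\lambda:=n^{7/4}\eta^{1/4}.
\]
If $\lambda\leq1/8$, then $\|X\|_F\leq\frac32n\sqrt\eta\leq\lambda$, and Lemma~\ref{lem:convert} gives $\|D-E\|_{\max}\leq81\sqrt n\,\lambda$. If $\lambda>1/8$, this bound is trivial, since the entries of $D$ and $E$ lie in $[0,1]$.
\end{proof}

The quadratic convergence in~\cite{AHlocal} already excludes exponents larger than $1/2$. The next example shows that two dissimilarities near a two-class pattern can approach each other much faster than they approach the pattern.

\begin{proof}[Proof of Theorem~\ref{thm:stability}(2)]
Let $n\geq4$. Set $\sigma_3=\sigma_4=-1$ and $\sigma_i=1$ otherwise, and put
\[
u=(1,-1,1,-1,0,\ldots,0)\T,\qquad v=(3,-3,-1,1,0,\ldots,0)\T .
\]
Both vectors are orthogonal to $\one$ and $\sigma$, and
\begin{equation}\label{eq:uv}
\langle u-v,u\rangle=0 .
\end{equation}
For small $t>0$, let $\xi_i=\sigma_i(1+tu_i)$, and let $D_{ij}$ be half the squared distance between the planar points $(\xi_i,tv_i)$ and $(\xi_j,tv_j)$. Let $E$ be obtained from $D$ by exchanging the indices $3$ and $4$. Then $\tau(D)=\tau(E)$ has a positive limit as $t\to0$, and
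\begin{equation}\label{eq:ordert}
D_{13}-E_{13}=D_{13}-D_{14}=4t+O(t^2).
\end{equation}

Row $i$ of $-DH$, written as a column, is
\[
\xi_iH\xi-tu+t^2(v_iv-h),
\]
where $h$ is the centered vector with entries $(u_j^2+v_j^2)/2$ minus their mean. Dividing by $1+tu_i$ gives
\[
w_i=\sigma_iH\xi-tu+t^2(u_iu+v_iv-h)+O(t^3).
\]
Put $L=\|H\sigma\|$ and $y_i=w_i/\|w_i\|$. The terms of order $t$ in $w_i$ are orthogonal to $H\sigma$, so $\|w_i\|=L+O(t^2)$. Hence, for $i\notin\{3,4\}$,
\[
2y_i+y_3+y_4=-\frac{4t}Lu+O(t^2).
\]
Next, $w_3-w_4=2t^2(u-v)+O(t^3)$. Since $u-v$ is orthogonal to $H\sigma$, this gives $\|w_3\|-\|w_4\|=O(t^3)$, and thus
\[
y_3-y_4=\frac{2t^2}L(u-v)+O(t^3).
\]
Using $\|y_3\|=\|y_4\|$ and~\eqref{eq:uv}, we obtain
\[
2\bigl(\Cor(D)_{i3}-\Cor(D)_{i4}\bigr)=\langle2y_i+y_3+y_4,\ y_3-y_4\rangle=O(t^4).
\]
The matrix $\Cor(E)$ is $\Cor(D)$ with the indices $3$ and $4$ exchanged. Therefore $\|\Cor(D)-\Cor(E)\|_{\max}=O(t^4)$. After division of $D$ and $E$ by $\tau(D)$, comparison with~\eqref{eq:ordert} proves the claim.
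\end{proof}

We turn to reconstruction. Let $R=\Cor(D)$ with $\tau(D)=1$, and let $d^*$ be the unknown vector of row lengths of $Z(D,0)$. For a guess $d>0$, take a polar decomposition
\[
H\Diag(d)R^{1/2}=VO\T,\qquad\text{and set}\qquad T=\Diag(d)R^{1/2}O .
\]
Then $T$ is aligned. Denote its dissimilarity and defect by $E(d)$ and $a(d)$; if the orthogonal factor $O$ is not unique, any choice may be used. We have $E(d)\ne0$, because otherwise all rows of $T$ would be equal and $R$ would be $J$. Since $Z(D,0)=\Diag(d^*/d)TU$ for an orthogonal $U$, Proposition~\ref{prop:comparison} and $\sum_ia_i=0$ give
\begin{equation}\label{eq:cut}
\Bigl\langle\frac{a(d)}d,\ d^*-d\Bigr\rangle\leq-\frac{\theta(d)^2}{8n},
\qquad\theta(d):=\|H\log(d^*/d)\| .
\end{equation}
Thus a computable hyperplane separates $d$ from $d^*$ unless the two are proportional. The inequality has the same form as the revealed-preference condition used by Arrow, Block, and Hurwicz~\cite{ABH} for market equilibrium, with $d$ in the role of prices.

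\begin{proof}[Proof of Theorem~\ref{thm:stability}(3)]
Set
\[
\theta_0=\frac{(\varepsilon/81)^4}{72\,n^{11}},\qquad
\varrho=\frac{\theta_0^2}{96\,n^{5/2}},\qquad
\mathcal B=\Bigl[\frac1{4n},2\Bigr]^n .
\]
By~\eqref{eq:lengths}, the ball $B^*$ of radius $\varrho$ about $d^*$ lies in $\mathcal B$. For $d\in\mathcal B$, formula~\eqref{eq:defect} gives $\|a(d)\|\leq2+\sqrt n\leq3\sqrt n$, so $\|a(d)/d\|\leq12n^{3/2}$. By~\eqref{eq:cut}, whenever $d\in\mathcal B$ and $\theta(d)\geq\theta_0$, the ball $B^*$ lies in the half-space
\begin{equation}\label{eq:half}
\{y:\langle a(d)/d,\ y-d\rangle\leq0\}.
\end{equation}

Run the central-cut ellipsoid method~\cite[Chapter~3]{GLS}, starting from the ball of radius $2\sqrt n$ about the origin. If the current centre $d$ is outside $\mathcal B$, cut parallel to a violated face. Otherwise record the candidate $E(d)/\tau(E(d))$ and cut by~\eqref{eq:half}; if $a(d)=0$, then $\theta(d)=0$ and we stop. Each cut multiplies the volume by at most $\exp(-1/(2n+2))$. After more than
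\[
2n(n+1)\log(2\sqrt n/\varrho)=O(n^2\log(n/\varepsilon))
\]
cuts, the ellipsoid is too small to contain $B^*$. Hence some recorded centre has $\theta(d)<\theta_0$.

By Lemma~\ref{lem:convert}, its candidate $E$ satisfies $\|D-E\|_{\max}\leq9\sqrt n\,\theta_0$. Corresponding rows of $DH$ and $EH$ differ by at most $9n\theta_0$. By~\eqref{eq:lengths}, their normalizations differ by at most $36n^2\theta_0$, so $\|\Cor(E)-R\|_{\max}\leq72n^2\theta_0$. Return the recorded candidate for which this residual is smallest. By~\eqref{eq:holder}, its error is at most $81(72n^{11}\theta_0)^{1/4}=\varepsilon$.
\end{proof}

\section{Backward trajectories, linearization, and basins}\label{sec:dynamics}
Throughout this section $n\geq3$. Let $\mathcal G$ be the cone of positive semidefinite matrices with kernel $\R\one$. The map $G\mapsto\Nor(G)$ identifies $\mathcal G$ modulo positive scalars with $\cS$. Its inverse sends $Q$ to $\Diag(w)Q\Diag(w)$, where $w>0$ spans $\ker Q$. Thus $\cS$ is a real-analytic manifold of dimension $n(n-1)/2-1$.

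The map
\begin{equation}\label{eq:cone}
\cS\times(0,1)\to\cO,\qquad(Q,\mu)\mapsto P=\mu J+(1-\mu)Q,
\end{equation}
is a homeomorphism, and $\Cor(P)=\Cor(Q)$. Indeed, if $Qw=0$ with $w>0$ and $\one\T w=1$, then $P$ is positive definite and $Pw=\mu\one$. Conversely, for $P\in\cO$, the equations $Pw=\mu\one$ and $\one\T w=1$ determine $w>0$ and $\mu=w\T Pw\in(0,1)$ continuously. The matrix $(P-\mu J)/(1-\mu)$ annihilates $w$ and is positive definite on $\one^\perp$, so it lies in $\cS$.

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}(1)]
Write $\Cor(P)=\Delta^{-1}PHP\Delta^{-1}$ with $\Delta$ positive diagonal. If $Pw=0$, then $\Cor(P)\Delta w=0$. Hence $\Cor(\cN)\subseteq\cN$. By Lemma~\ref{lem:rank}, the map is injective and preserves rank on $\cN$.

Let $R\in\cN$, with nonnegative null vector $w\ne0$. By Theorem~\ref{thm:inverse}, $R=\F(D,\kappa)$. Let $d$ be the vector of row lengths of $Z=Z(D,\kappa)$, and let $z$ be $w/d$ scaled to have sum one. Then
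\[
0=Z\T z=\kappa\one-HDz .
\]
Thus $\kappa=0$ and $Dz=\lambda\one$, where $\lambda=\one\T Dz/n>0$ by~\eqref{eq:rowsum}. The matrix
\begin{equation}\label{eq:preimage}
P=J-D/\lambda
\end{equation}
has unit diagonal, annihilates $z$, and is positive semidefinite on $\one^\perp$. Since $\R^n=\R z\oplus\one^\perp$, it belongs to $\cN$, and $\Cor(P)=R$. As $\cN$ is compact, $\Cor$ is a homeomorphism of $\cN$. Rank and strict positivity of the null vector are preserved in both directions, so $\Cor(\cS)=\cS$. By~\eqref{eq:cone}, also $\Cor(\cO)=\cS$.

It remains to show that the inverse is analytic on $\cS$. For $R\in\cS$ and $d>0$, put $M=\Diag(d)R\Diag(d)$. Then $V=(HMH)^{1/2}$ is positive definite on $\one^\perp$. An aligned $T$ with $TT\T=M$ satisfies $Vb=HM\one/n$. Its defect is therefore the analytic function
\[
a(d,R)=\frac1nV^{-1}HM\one+\frac12H\diag(V),
\]
where the inverse is taken on $\one^\perp$.

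Fix $R_0\in\cS$ and its vector $d^*$, so that $a(d^*,R_0)=0$. Substitute $d_i=d_i^*\exp(f_i)$ with $f\in\one^\perp$, and let $A:\one^\perp\to\one^\perp$ be the derivative of the defect with respect to $f$ at zero. The terms of second order in~\eqref{eq:cut} give
\[
\langle f,Af\rangle\geq\frac{\|f\|^2}{8n}.
\]
So $A$ is invertible, and the implicit function theorem provides an analytic $d(R)$ with $a(d(R),R)=0$ near $R_0$. The corresponding aligned matrix is $\bar bJ-EH$, whence $R=\F(E,|\bar b|)$. By Theorem~\ref{thm:inverse}, $\bar b=0$ and $E$ may serve as $D$ in~\eqref{eq:preimage}. Since $E$, $d$, and the normalized null vector of $R$ depend analytically on $R$, so does $P$.
\end{proof}

The next lemma uses the condition number in the coordinates $\mathcal G$. For $n=4$, these coordinates and the monotonicity of the condition number are due to Cheng et al.~\cite[Lemma~10]{Cheng}.

\begin{lemma}[Backward convergence]\label{lem:backward}
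For every $Q\in\cS$, the backward trajectory $\Cor^{-t}(Q)$ in $\cS$ converges to the matrix $P_\triangle$ in~\eqref{eq:simplex}.
\end{lemma}
\begin{proof}
Let $Q=\Nor(G)$ with $G\in\mathcal G$, and let $C$ be the diagonal matrix with entries $c_i=\sqrt{G_{ii}}$. Then
\begin{equation}\label{eq:Gmap}
\Cor(Q)=\Nor(G^+),\qquad G^+=G\,(HC^{-1}H)^2\,G .
\end{equation}
Let $\chi(Q)$ be the condition number of $G$ on $\one^\perp$. The eigenvalues of $HC^{-1}H$ on this subspace lie between $1/\max_ic_i$ and $1/\min_ic_i$. Evaluating $G^+$ at extreme eigenvectors of $G$ gives
\[
\chi(\Cor(Q))\geq\chi(Q)^2\,\frac{\min_ic_i^2}{\max_ic_i^2}.
\]
Now $c_i^2=(He_i)\T G(He_i)$. The vectors $He_i$ have equal length, and no two of them are orthogonal, so they cannot be eigenvectors for two distinct eigenvalues. Hence $\max_ic_i^2/\min_ic_i^2<\chi(Q)$ unless $G$ is a multiple of $H$. It follows that $\chi(\Cor(Q))>\chi(Q)$ for $Q\ne P_\triangle$.

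Along a backward trajectory, $\chi$ is therefore nonincreasing, and its sublevel sets in $\cS$ are compact. Every limit point $Q'$ satisfies $\chi(\Cor(Q'))=\chi(Q')$ and so equals $P_\triangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}(2)]
Multiply the map~\eqref{eq:Gmap} by $(n-1)/n$, so that it fixes $H$. Its derivative at $H$, acting on symmetric $B$ with $B\one=0$, is
\[
B\mapsto2B-\frac n{n-1}H\Diag(\diag B)H .
\]
For $f\in\one^\perp$, the matrix $H\Diag(f)H$ has diagonal $(1-2/n)f$. These matrices form an eigenspace of dimension $n-1$, with eigenvalue $n/(n-1)$. The matrices $B$ with zero diagonal form an eigenspace of dimension $n(n-3)/2$, with eigenvalue $2$. The remaining direction $B=H$ is removed by scaling. The derivative of $\Cor$ on $\cS$ at $P_\triangle$ is thus conjugate to
\[
\Lambda(x,y)=\Bigl(\frac n{n-1}x,\ 2y\Bigr).
\]

Poincar\'e's theorem~\cite[\S25]{Arnold} states that an analytic map is analytically conjugate to its derivative near a fixed point if all eigenvalues have modulus greater than one and none is a product of two or more eigenvalues, repetitions allowed. The conjugacy tangent to the identity is unique, and hence real for a real map. Here the only conceivable relation is $(n/(n-1))^k=2$. It is impossible because $n/(n-1)$ is a rational number that is not an integer. We obtain a local analytic diffeomorphism $\Theta_0$ with $\Theta_0(0)=P_\triangle$ and $\Cor\circ\Theta_0=\Theta_0\circ\Lambda$ near zero.

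For arbitrary $\zeta$, define
\[
\Theta(\zeta)=\Cor^t\bigl(\Theta_0(\Lambda^{-t}\zeta)\bigr),
\]
which is independent of $t$ once $t$ is large. By part~(1), $\Theta$ is an injective local analytic diffeomorphism, and it satisfies~\eqref{eq:linear}. By Lemma~\ref{lem:backward}, its image is all of $\cS$.
\end{proof}

For the last part, fix $\sigma$ with both signs and put $\dev(P)=\|P-\sigma\sigma\T\|_{\max}$. We use the one-step bound of~\cite[Proposition~3.2]{AHlocal}: if $P\in\E_n$ and $\eta=\dev(P)<1$, then
\[
\dev(\Cor(P))\leq\frac{\eta^2}{e_\sigma(1-\eta/2)^2},\qquad e_\sigma=\frac{8m(n-m)}{n^2},
\]
where $m$ is the size of one class. In particular,
\begin{equation}\label{eq:halving}
\dev(\Cor(P))\leq\tfrac12\dev(P)\qquad\text{whenever }\dev(P)\leq e_\sigma/8 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}(3)]
Each $Q\in\cS$ is the matrix of cosines of vectors $g_1,\ldots,g_n$ whose only linear relation is $\sum_ig_i=0$. Fix their common scale by requiring that $g=\sum_{\sigma_i=1}g_i$ have length one, and write
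\[
\sigma_ig_i=p_ig+k_i,\qquad k_i\perp g .
\]
Over each class, the $p_i$ sum to one and the $k_i$ sum to zero. The Gram matrix $\Gamma$ of the $k_i$ has kernel spanned by the two class indicators. Conversely, every such pair $(p,\Gamma)$ comes from exactly one $Q$. These pairs are therefore global coordinates on $\cS$, with $\Gamma$ ranging over a copy of the cone of positive-definite matrices of order $n-2$.

Choose $\delta>0$ with $2\delta^2\leq e_\sigma/8$, and define the open set
\[
\mathcal V=\{(p,\Gamma):p>0,\ \nu(p,\Gamma)<1\},\qquad
\nu(p,\Gamma)=\max_i\frac{\Gamma_{ii}}{\delta^2p_i^2}.
\]
The map $(p,\Gamma)\mapsto(p,\Gamma/(1-\nu))$ is a homeomorphism from $\mathcal V$ onto the product of two open simplices and the positive-definite cone. Hence $\mathcal V$ is homeomorphic to $\R^N$, where $N=n(n-1)/2-1$.

On $\mathcal V$, each $\sigma_ig_i$ makes an angle less than $\arctan\delta$ with $g$, so $\dev(Q)\leq2\delta^2$. Conversely, if $\dev(Q)=\eta<1$, then
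\[
p_i=\sum_{\sigma_j=1}\sigma_i\langle g_i,g_j\rangle
\geq(1-\eta)\|g_i\|\sum_{\sigma_j=1}\|g_j\|\geq(1-\eta)\|g_i\| .
\]
Since $\Gamma_{ii}=\|g_i\|^2-p_i^2$, the set $\mathcal V$ contains every $Q\in\cS$ of sufficiently small deviation. By~\eqref{eq:halving}, there is consequently an integer $r\geq1$ with $\Cor^r(\mathcal V)\subseteq\mathcal V$, and the basin of $\sigma\sigma\T$ meets $\cS$ in the increasing union
\[
\mathcal A=\bigcup_{j\geq0}(\Cor|_{\cS})^{-jr}(\mathcal V).
\]
By part~(1), every set in this union is open and homeomorphic to $\R^N$. Brown's theorem~\cite{Brown} states that an increasing union of such open sets is itself homeomorphic to $\R^N$. By~\eqref{eq:cone}, the basin meets $\cO$ in a copy of $\mathcal A\times(0,1)$, which is homeomorphic to $\R^{N+1}$.

Finally, take $Q\in\mathcal A$. The matrices $J/n+(1-1/n)\Cor^{-t}(Q)$ lie in $\cO$ and in the basin. By Lemma~\ref{lem:backward}, they converge to $J/n+H=I$.
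\end{proof}

\subsection*{Optimality and scope}
The inversion theorem holds in every dimension and at every rank, and it fails for general metrics. The exponent in~\eqref{eq:holder} is optimal for $n\geq4$; the factor $81n^{9/4}$ has not been optimized. Corollary~\ref{cor:trajectory} concerns exact data. Because trajectories near a sign pattern converge quadratically, recovery from a late iterate requires correspondingly high precision.

The linearization and the description of the basins are restricted to trajectories starting in $\cO$ or $\cS$. We make no claim about the topology of the basins in the rest of $\E_n$. Nor does~\eqref{eq:linear} describe the behaviour of $\Theta$ at infinity, so it does not by itself decide whether a given forward trajectory converges.

\end{document}
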